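# The Price of the Second Spectral Product in Deep Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hieu, Ledent, Lei and Ku showed that $\tilde O(R^2\Lambda^2)$ tuples suffice for deep contrastive learning, where $\Lambda$ is the spectral complexity of the encoder and $R$ bounds its output norm. The factor $R$ can be as large as a second product of spectral norms. We determine when any learner can remove it, assuming that some network has zero hinge loss.

For outputs in a $d$-dimensional ball and $k$ negatives, the factor can be traded for an additive term $k2^{O(d)}$, and a term $k2^{\Omega(d)}$ is necessary. For outputs on a sphere, the price drops to a polynomial in $d$, whose optimal degree is $(\log k)^{1+o(1)}$. In particular, with one negative, logarithmic dimension and spectral product $S$, the minimax sample complexity is $\tilde\Theta(S^4)$ in the ball and $\tilde\Theta(S^2)$ on the sphere.

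The spherical bound rests on a geometric theorem. If a fraction $p$ of the pairs among $N$ points in $\mathbb R^d$ are at the minimum distance, then $N\le d^{(\log(1/p))^{1+o(1)}}$.

## 1 Introduction

In Contrastive Representation Learning (CRL), the learner receives $n$ tuples $(x,x^+,x_1^-,\dots,x_k^-)$. It seeks an encoder $f$ for which every difference
$$f(x)^\top\big(f(x^+)-f(x_i^-)\big)$$
is large. Arora et al. [1] gave generalization bounds growing as $\sqrt k$, and Lei et al. [2] made this dependence logarithmic.

Hieu, Ledent, Lei and Ku [3] obtained spectrally normalized bounds for deep encoders, again logarithmic in $k$. Write $S$ for the input radius times the product of spectral norms, and $\Lambda$ for the usual spectral complexity, which already contains one factor of $S$. Their basic bound is $\tilde O(S\Lambda/\sqrt n)$. Loss augmentation improves it to $\tilde O(R\Lambda/\sqrt n)$. Both exceed the rate $\Lambda/\sqrt n$ of ordinary classification, because evaluating inner products to constant precision requires features to precision $1/R$.

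We ask whether learning really needs this precision. We work in the zero-loss regime, which the experiments of [3] approach on their training data. There, distinct classes are at distance at least $\sqrt2$ in feature space, however large $R$ is, so coarse features keep them apart. The learner must still decide which features belong together. We show that the cost of this decision is governed by $k$, by the output dimension, and by whether the outputs have constant norm.

## 2 Related Work

Later analyses treat tuples drawn from a shared pool [4, 5] and give bounds that improve with the number of negatives [6]. Alon et al. [7] and Arvanitakis et al. [8] prove tight bounds for arbitrary embeddings of a finite set, without and with a margin. Their complexity parameter is the number of items. We know of no earlier result that removes the factor $R$ from [3] or determines the cost of doing so.

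The number of minimum-distance pairs in a code was studied in [9, 10, 11]. Linial and Samorodnitsky [11] bound their fraction for binary linear codes of length $d$. That bound is stronger than ours at constant rate, but gives no decay when $\log N\le\sqrt d$. Karthik and Manurangsi [12] use Reed–Solomon codes to construct dense minimum-distance graphs in low dimension. The graph in our Theorem 4 is a variant of theirs.

Our proofs borrow several ideas. The tensor inequalities go back to Welch [13]. Passing to a spread subset, positivity of odd moments, and averaging over grids appear in [14, 15]. Jin et al. [16] use entrywise products in a related spirit for graphs with small least eigenvalue. The learning bounds use the double-sample margin argument [17] and a packing argument similar to Stone's lemma [18].

## 3 Problem Formulation

We use the model of [3]. A *task* is a discrete distribution $\rho$ over at least two classes, with an input distribution $\mathcal D_c$ for each class. A tuple is formed by drawing $c\sim\rho$, then $x,x^+$ independently from $\mathcal D_c$. The $k$ negatives are independent draws from the mixture conditioned on the class differing from $c$. The number of classes is unrestricted.

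The risk is the expected clipped hinge loss:
$$\mathrm L_{\rm un}(f)=\mathbb E\min\Big\{1,\Big(1-\min_{i\le k}f(x)^\top\big(f(x^+)-f(x_i^-)\big)\Big)_+\Big\}.$$

**Definition 1 (Sample complexity).** Fix a class $\mathcal F$ of maps into $\mathbb R^d$. A task is *realizable in the ball* if some $f^*\in\mathcal F$ has zero risk and $\|f^*(x)\|\le R$ almost surely. It is *realizable on the sphere* if this holds with $\|f^*(x)\|=R$.

Let $n_{\rm ball}(\epsilon)$ and $n_{\rm sph}(\epsilon)$ be the least $n\ge1$ for which some learner has expected risk at most $\epsilon$ on every task of the respective kind. The learner may output any encoder, of any dimension.

Clearly $n_{\rm sph}\le n_{\rm ball}$.

## 4 Main Results

### 4.1 Contributions

1. **Outputs in a ball (Theorems 1 and 2).** We trade $R$ for an additive term, and show that this term must be linear in $k$ and exponential in $d$.
2. **Outputs on a sphere (Theorems 3 and 4).** We reduce the term to a polynomial in $d$ of nearly optimal degree.
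3. **Minimum distances (Theorem 5).** We prove a nearly optimal bound on the size of point sets with many pairs at the minimum distance.

| Outputs | Type | Tuples at fixed small accuracy, up to logarithms | Result |
|---|---|---|---|
| Ball or sphere | Upper | $R^2\Lambda^2$ | [3, Thm. 2] |
| Ball | Upper | $\Lambda^2+k2^{O(d)}$ | Thm. 1 |
| Ball | Lower | $S^2+\min\{R^2S^2,\ k2^{\Omega(d)}\}$ | Thm. 2 |
| Sphere | Upper | $d^2\Lambda^2+d^{(\log k)^{1+o(1)}}$ | Thm. 3 |
| Sphere | Lower | $S^2+c_k\min\{R^2S^2,\ d^{(\log k)^{1-o(1)}}\}$ | Thms. 2, 4 |

*Table 1. The lower bounds hold for classes with $\Lambda=L^{3/2}dS$, where $L$ is the depth.*

### 4.2 Notations

The class $\mathcal F$ consists of the networks
$$x\mapsto\sigma_L\big(A^{(L)}\cdots\sigma_1(A^{(1)}x)\big),\qquad \|A^{(l)}\|_\sigma\le s_l,\quad \|(A^{(l)}-M^{(l)})^\top\|_{2,1}\le a_l.$$
The matrices $M^{(l)}$ are fixed, each $\sigma_l$ is $\rho_l$-Lipschitz with $\sigma_l(0)=0$, and inputs have norm at most $B_x$. The maximum width is $W$. Set
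$$S=B_x\prod_l\rho_ls_l,\qquad \Lambda=S\Big[\sum_l(a_l/s_l)^{2/3}\Big]^{3/2}.$$

We use the following result of [3, Appendix D.1]. On any $N$ inputs, $\mathcal F$ has a cover with Euclidean error at most $\xi$ at every input, whose log-cardinality is
$$O\big(\Lambda^2\xi^{-2}\log((11\Lambda/\xi+7)NW)\big).\tag{1}$$

Throughout, $d,R\ge2$, $\Lambda\ge1$ and $0<\epsilon\le1/2$. The constants $c,C>0$ are absolute unless subscripted. The notation $\tilde O$ hides powers of logarithms of $k,d,R,W,\Lambda$ and $1/\epsilon$.

For lower bounds we use the *plain class*. It has ReLU or identity activations, any depth, all widths equal to $d$, $M^{(l)}=0$ and $a_l=ds_l$. Its inputs range over a unit ball of dimension at least $d+S^4$. Thus $\Lambda=L^{3/2}dS$. The lower bounds persist for any larger class.

### 4.3 Outputs in a Ball

Theorem 2 of [3] gives $n_{\rm ball}(\epsilon)=\tilde O(R^2\Lambda^2/\epsilon^2)$. In our first result, $R$ appears only inside logarithms.

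**Theorem 1.** *For every class $\mathcal F$ as above,*
$$n_{\rm ball}(\epsilon)=\tilde O\Big(\frac{\Lambda^2}{\epsilon}+\frac{k\,2^{Cd}}{\epsilon^2}\Big).$$

**Theorem 2.** *Consider the plain class, with $R\le S/2$ and $(R/26)^{\lfloor d/2\rfloor-1}\ge S^4$. For all $k\ge1$ and $\epsilon\le1/50$,*
$$n_{\rm sph}(\epsilon)\ge cS^2,\qquad n_{\rm ball}(\epsilon)\ge c\big(S^2+\min\{R^2S^2,\ k2^{cd}\}\big).$$

Combining these with the bound of [3] gives the minimax rate in fixed dimension.

**Corollary 1.** *Fix $L$, $d\ge12$ and $\epsilon\le1/50$. For the plain class with $R=S/2$ and $S$ large, uniformly in $k$,*
$$n_{\rm ball}(\epsilon)=\tilde\Theta\big(S^2+\min\{k,S^4\}\big).$$

The sample complexity is therefore linear in $k$ for $S^2\le k\le S^4$. A guarantee can be logarithmic in $k$, or free of the second spectral product, but no learner achieves both.

**Remark 1.** The hard tasks have high-dimensional inputs. They are consistent with the parameter-counting bound [3, Theorem 4] only when its size parameter is read as the number of weights, rather than the number of neurons.

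### 4.4 Outputs on a Sphere

The exponential lower bound hides class membership in small changes of the output norm. When the norm is constant, a polynomial bound holds.

**Theorem 3.** *For every class $\mathcal F$ as above and every $\zeta>0$,*
$$n_{\rm sph}(\epsilon)=\tilde O\Big(\frac{d^2\Lambda^2}{\epsilon^3}+d^{\,C_\zeta\log^{1+\zeta}(k/\epsilon)}\Big).$$

**Theorem 4.** *Consider the plain class with $R\le S/2$. If $j\ge1$ is an integer and $\epsilon<2^{-12}\min\{1,k/j!\}$, then*
$$n_{\rm sph}(\epsilon)\ge c_j\min\{R^2S^2,\ d^{(j+1)/2}\}.$$

For $\epsilon<2^{-12}$ we may take $j$ of order $\log(k/\epsilon)/\log\log(k/\epsilon)$. Choose $R=S/2$ and $S^4=d^{(j+1)/2}$. For large $j$ the first term of Theorem 3 is then negligible as $d\to\infty$. So the power $1+\zeta$ cannot be replaced by any power below $1$.

**Corollary 2.** *Fix $L$, $k\ge1$ and $\epsilon\le1/50$. For the plain class with $R=S/2$ and $d=\lceil C\log S\rceil$,*
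$$n_{\rm ball}(\epsilon)=\tilde\Theta(S^4),\qquad n_{\rm sph}(\epsilon)=\tilde\Theta(S^2).$$

**Remark 2.** The spherical case describes cosine similarity at temperature $R^{-2}$. If constant norm is enforced by a final layer $z\mapsto Rz/\max\{\|z\|,r_0\}$, its Lipschitz constant $R/r_0$ enters $\Lambda$.

### 4.5 Pairs Near the Minimum Distance

On the sphere, coarse features confuse a negative with a positive only if that negative is almost as close as any negative can be. The next theorem shows that this is rare. Put
$$\gamma=\frac1{200d}.$$

**Theorem 5.** *Let $\zeta,t>0$ and $0<p\le1/2$. If $X,X'$ are i.i.d. in $\mathbb R^d$, then*
$$\mathbb P\big[\|X-X'\|<t\big]\le d^{-C_\zeta\log^{1+\zeta}(1/p)}
\quad\Longrightarrow\quad
\mathbb P\big[\|X-X'\|^2\le(1+\gamma)t^2\big]\le p.$$

Taking $X$ uniform on a finite set and $t$ its minimum distance gives the following.

**Corollary 3.** *If $N$ points in $\mathbb R^d$ have at least $pN^2$ ordered pairs at the minimum distance, where $p\le1/2$, then $N\le d^{\,C_\zeta\log^{1+\zeta}(1/p)}$.*

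The Reed–Solomon sets in Appendix C.3 have $p=1/(2\,j!)$ and $N=d^{(j+1)/2}$. Here too, no power of $\log(1/p)$ below $1$ is possible.

## 5 Conclusion and Further Works

The factor $R$ in [3] is unavoidable for outputs in a ball once $k2^{cd}\ge R^2S^2$, even with zero loss. It can be removed when $k$ and $d$ are small, and constant-norm outputs allow exponentially larger $d$.

Our learners are improper and computationally inefficient, and their guarantees require realizability. We do not claim optimal dependence on $\epsilon$ or on depth. It remains open whether the bounds survive noise, and whether the exponent in Corollary 3 is of order exactly $\log(1/p)/\log\log(1/p)$.

## A Pairs Near the Minimum Distance

### A.1 Some Supporting Results

Let $U,V$ be independent bounded random vectors, with independent copies $U',V'$. Since $\mathbb E\langle U,V\rangle^s=\langle\mathbb EU^{\otimes s},\mathbb EV^{\otimes s}\rangle$, all integer moments of $\langle U,U'\rangle$ are nonnegative. For even $s$, Cauchy–Schwarz gives
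$$\|\langle U,V\rangle\|_{L^s}^2\le\|\langle U,U'\rangle\|_{L^s}\|\langle V,V'\rangle\|_{L^s}.\tag{2}$$

Let $X,X'$ be bounded and i.i.d. in $\mathbb R^d$, with variance $v=\mathbb E\|X-\mathbb EX\|^2$. For any bounded function $\psi$,
$$\mathbb E\big(\|X-X'\|^2-\psi(X)\big)^2\ge4v^2/d.\tag{3}$$
Indeed, the expression in parentheses is $-2\langle X-\mathbb EX,X'-\mathbb EX\rangle$ plus a function of $X$ plus a function of $X'$. The first term is orthogonal to the others, and its second moment is $4\operatorname{tr}(\operatorname{Cov}(X)^2)\ge4v^2/d$.

**Definition 2.** A finitely supported random vector $U$ is *$(A,J)$-spread* if the following holds whenever $\mathbb P[U\in E]\ge e^{-AJ}$. The vector $U_E$, obtained by conditioning on $U\in E$, satisfies
$$\|\langle U_E,U_E'\rangle\|_{L^J}\le1,\qquad\|\mathbb EU_E\|\le1/A.$$

The condition strengthens as $A$ grows. Applied to a halfspace, it gives
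$$\mathbb P[\langle u,U\rangle>1/A]<e^{-AJ}\qquad\text{for every unit vector }u.\tag{4}$$

**Lemma 1.** *For every $\beta\in[0,1)$ and $\theta>0$ there is $A$, independent of the dimension, with the following property. If $J\ge A$ is even and $U$ is $(A,J)$-spread, then $K=\langle U,U'\rangle$ satisfies $\|K\|_{L^s}\le\theta$ for $s=2\lceil J^\beta\rceil$.*

*Proof.* Let $s$ be even, $sr\le J$ and $T=\mathbb EU^{\otimes s}$. Since $\langle T,U^{\otimes s}\rangle\ge0$, Jensen's inequality gives
$$(\mathbb EK^s)^r\le\mathbb E\langle T,U^{\otimes s}\rangle^r=\langle\operatorname{Sym}(T^{\otimes r}),\mathbb EU^{\otimes sr}\rangle.$$
Here $\operatorname{Sym}$ averages over permutations of the $sr$ indices. As $\|\mathbb EU^{\otimes sr}\|^2=\mathbb EK^{sr}\le1$, we obtain
$$\|K\|_{L^s}^{2sr}\le\|\operatorname{Sym}(T^{\otimes r})\|^2=\mathbb E_\sigma\langle T^{\otimes r},\sigma T^{\otimes r}\rangle,\tag{5}$$
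where $\sigma$ is a uniform permutation.

**1. Base case, $\beta=0$.** Now $s=2$, and $T$ is a positive semidefinite matrix with $\operatorname{tr}T^2=\mathbb EK^2\le1$. Let $\lambda\le1$ be its top eigenvalue, $u$ a unit eigenvector, and $Z=\langle u,U\rangle$.

We have $\lambda Z=\mathbb E[KZ'\mid U]$ and $\mathbb EZ^2=\lambda$. Cauchy–Schwarz then gives $\lambda^2\mathbb EZ^4\le\mathbb EK^4\le1$. Splitting $\mathbb EZ^2$ at $|Z|=1/A$ and using (4),
$$\lambda^2=\lambda\,\mathbb EZ^2\le A^{-2}+(2e^{-AJ})^{1/2}.$$

Each term on the right of (5) is a product of traces $\operatorname{tr}T^{2l}$, one for each cycle in the union of the original and permuted pairings. The pairings coincide with probability $1/(2r-1)!!\le1/r!$. Otherwise some cycle has $l\ge2$, and the product is at most $\lambda^2$. Hence
$$\|K\|_{L^2}^{4r}\le1/r!+\lambda^2.$$
Choosing first $r$ and then $A$ large proves the base case.

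**2. Inductive case.** Assume the lemma for $\alpha$ and every $\theta$. We prove it for each $\beta<(1+\alpha)/2$. Finitely many such steps reach any $\beta<1$.

Fix a small $\tau\in(0,1)$. Let $A'$ be the constant for exponent $\alpha$ and threshold $\tau e^{-2/\tau}$, and take $A\ge A'+9/\tau$. Put $s'=2\lceil J^\alpha\rceil$ and $\pi=e^{-2s'/\tau}$. For all sets $E,E'$,
$$\mathbb P[U\in E,\ U'\in E',\ |K|>\tau]\le\pi\,\mathbb P[U\in E]\,\mathbb P[U'\in E']+e^{-9J/\tau}.\tag{6}$$
This is immediate if either set has probability below $e^{-9J/\tau}$. Otherwise both conditioned vectors are $(A',J)$-spread, and (6) follows from the hypothesis, (2) and Markov's inequality.

Let $r=\lceil\sqrt{J/(\tau s')}\,\rceil$, so that $s'r^2\ge J/\tau$ and $r^2\le4J/\tau$. Take independent copies $U_1,\dots,U_r,U_1',\dots,U_r'$ and set $K_{ab}=\langle U_a,U_b'\rangle$. Call $(a,b)$ *large* if $|K_{ab}|>\tau$.

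Let $P(F)$ be the probability that all pairs in a set $F$ are large. Fix $(a,b)\in F$ and condition on all vectors except $U_a,U_b'$. The event that the other pairs of $F$ are large then has the form $\{U_a\in E,U_b'\in E'\}$. Thus (6) gives
$$P(F)\le\pi P(F\setminus\{(a,b)\})+e^{-9J/\tau}.$$
Let $\phi$ be the fraction of large pairs. Iterating and taking a union bound over $F$,
$$\mathbb P[\phi\ge\tau]\le2^{r^2}\big(e^{-2s'r^2}+r^2e^{-9J/\tau}\big)\le2e^{-J/\tau}.$$

The average $\bar K=r^{-2}\sum_{a,b}|K_{ab}|$ is at most $\tau+\sqrt\phi\,(r^{-2}\sum K_{ab}^2)^{1/2}$. Hölder's and Minkowski's inequalities give
$$\|\bar K\|_{L^{J/2}}\le\tau+\|\sqrt\phi\|_{L^J}\|K\|_{L^J}\le\tau+\sqrt\tau+2e^{-1/\tau}.\tag{7}$$

Now take $s=2\lceil J^\beta\rceil$. Since $\beta+(1-\alpha)/2<1$, enlarging $A$ ensures $sr\le J/2$. The right side of (5) equals $\mathbb E\prod_{a,b}K_{ab}^{n_{ab}}$, where $n_{ab}$ counts the indices that $\sigma$ sends from the $a$th group of $s$ indices to the $b$th.

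The table $(n_{ab})$ has all row and column sums equal to $s$, with probability proportional to $1/\prod n_{ab}!$. This is also the law of the counts of $sr$ independent uniform pairs, conditioned on those sums. The conditioning event has probability
$$\Big(\frac{(sr)!}{(s!)^rr^{sr}}\Big)^2\ge e^{-2sr}.$$
Taking absolute values and dropping the conditioning bounds the right side of (5) by $e^{2sr}\mathbb E\bar K^{sr}$. By (7),
$$\|K\|_{L^s}^2\le e^2\big(\tau+\sqrt\tau+2e^{-1/\tau}\big),$$
which is at most $\theta^2$ for small $\tau$. ∎

### A.2 Proof of Theorem 5

Scale so that $t=1$. Call a pair *close* if its distance is below $1$, and *tight* if its squared distance is at most $1+\gamma$. Suppose that close pairs have probability at most $\eta=d^{-C_\zeta\log^{1+\zeta}(1/p)}$, while tight pairs have probability above $p$.

**1. Reduction to a bounded finite set.** Passing to the empirical measure of a large sample gives finite support, at the cost of replacing $\eta$ by $2\eta$.

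Let $t_0=\sqrt{1+\gamma}$, and let $H$ consist of the points whose closed $t_0$-ball has mass at least $p/2$. Tight pairs starting in $H$ have mass above $p/2$. A maximal subset of $H$ with distances above $2t_0$ has at most $2/p$ points. The $3t_0$-ball around one of them therefore contains tight pairs of mass above $p^2/4$.

Condition on this ball. The resulting measure $\mu$ has support of diameter at most $7$, close probability at most $8\eta/p^2$, and tight probability above $5q$, where $q=p^2/20$.

**2. Parameters.** Apply Lemma 1 with $\beta=1/(1+\zeta)$ and $\theta=1/120$, taking $A\ge20$. Let $J$ be the least even integer at least $\max\{A,\log^{1+\zeta}(1/q)\}$. Set
$$\nu=\frac1{A^3J},\qquad\kappa_0=q(\gamma/25)^{1/\nu},\qquad\kappa=\tfrac12\nu\gamma e^{-AJ}\kappa_0.$$
Then $\kappa\ge d^{-O_\zeta(J)}$. For large $C_\zeta$, conditioning $\mu$ on any set of mass at least $\kappa$ gives
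$$\mathbb P[\text{close}]\le\gamma^{J+1}/4.\tag{8}$$

Every such set $E$ has conditional variance $v(E)>\frac12+\gamma$. To see this, let $Q=\|X-X'\|^2-1\in[-1,48]$ under the conditioned law. Then
$$\mathbb EQ=2v(E)-1\ge-\gamma,\qquad Q^2\le48Q+49\cdot\mathbf 1_{Q<0}.$$
By (3), $48\,\mathbb EQ\ge(1-\gamma)^2/d-49\gamma\ge149\gamma$, which proves the claim.

**3. Extracting a spread set.** Define $g(E)=\max\{v(E)-\frac12,\gamma\}\in[\gamma,25]$. Given a remaining set of mass at least $q$, choose a nonempty subset $V$ maximizing $\mu(V)^\nu/g(V)$. Comparison with the whole remaining set shows $\mu(V)\ge\kappa_0$.

Write $o$ for the mean of $V$, $g=g(V)$, and $\omega(x)=\|x-o\|^2-\frac12-g$. Then $\mathbb E_V\omega=0$. Suppose $E\subseteq V$ has mean $o_E$, relative mass $\alpha$, and $\mu(E)\ge\kappa$. Maximality gives
$$g+\mathbb E_E\omega-\|o_E-o\|^2=g(E)\ge\alpha^\nu g.$$
Consequently,
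$$\|o_E-o\|^2\le\mathbb E_E\omega+\nu g\log(1/\alpha).\tag{9}$$

Consider $E=V\cap\{\omega<0\}$. If $\mu(E)\ge\kappa$, then (9) bounds the negative part by $\mathbb E_V\omega_-\le\nu g\,\alpha\log(1/\alpha)\le\nu g/2$. Otherwise $\alpha\le\nu\gamma/2$, and $\omega_-\le\frac12+g\le g/\gamma$ gives the same bound. Hence $\mathbb E_V|\omega|\le\nu g$. The *core*
$$V^\circ=V\cap\{|\omega|\le2\nu g\}$$
thus has at least half the mass of $V$.

Let $U=(X-o)/(2\sqrt g)$ with $X$ conditioned on $V^\circ$. We check that $U$ is $(A,J)$-spread. Take $E\subseteq V^\circ$ of relative mass at least $e^{-AJ}$, so that $\mu(E)\ge\kappa$. By (9),
$$\|\mathbb EU_E\|^2\le\nu(2+AJ+\log2)/4\le A^{-2}.$$
Next, $K=\langle U_E,U_E'\rangle$ is always at most $1/\gamma$, and it is at most $(1+2\nu)/4\le1/2$ for pairs that are not close. Its odd moments are nonnegative, so (8) gives
$$\mathbb E|K|^{J+1}\le2\,\mathbb EK_+^{J+1}\le2\big(2^{-J-1}+\tfrac14\big)\le1.$$

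Remove the core and repeat, until the remaining mass is below $q$.

**4. Counting tight pairs.** Draw $X=o+2\sqrt g\,U$ and $X'=o'+2\sqrt{g'}\,U'$ independently from two cores, which may coincide. Put $\Delta=o-o'$. By (4), (2) and Lemma 1, the inequalities
$$\langle\Delta,U\rangle\ge-\|\Delta\|/20,\qquad\langle\Delta,U'\rangle\le\|\Delta\|/20,\qquad\langle U,U'\rangle\le1/40$$
all hold except with probability $2e^{-AJ}+3^{-J^\beta}\le3q$. When they hold,
$$\begin{aligned}\|X-X'\|^2-1&\ge\|\Delta\|^2+(1-2\nu)(g+g')-\tfrac15\|\Delta\|(\sqrt g+\sqrt{g'})-\tfrac15\sqrt{gg'}\\&\ge0.7(g+g')>\gamma.\end{aligned}$$
Pairs with a point outside the cores have mass at most $2q$. The tight probability is therefore at most $5q$, a contradiction. ∎

## B Upper Bounds

### B.1 Learning from Coarse Features

A *head* is a reflexive symmetric relation $\sim$ on $\mathbb R^d$. A tuple is *$t$-safe* for an encoder and a head if $u\sim u^+$ and $u\not\sim u_i^-$ for all choices of points $u,u^+,u_i^-$ within distance $t$ of the respective features.

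**Lemma 2.** *Let $\xi\le1$, and let $\mathcal H$ be a finite set of heads. Consider realizable tasks for which $f^*$ and some head in $\mathcal H$ make a tuple $\xi$-safe with probability at least $1-\epsilon/32$. These tasks can be learned to expected risk $\epsilon$ from $\tilde O((\Lambda^2/\xi^2+\log|\mathcal H|)/\epsilon)$ tuples.*

*Proof.* Compose all networks with the projection onto the ball of radius $R$. This preserves $f^*$ and (1). Let $G$ be a $\xi/3$-net of this ball with $|G|\le(7R/\xi)^d$.

Choose a network $f$ and a head minimizing the number of training tuples that are not $\xi$-safe. By Chernoff's bound, this number is at most $\epsilon n/16$ except with probability $e^{-c\epsilon n}$.

The matrix $\Gamma_{uv}=\mathbf 1[u\sim v]+|G|\mathbf 1[u=v]$ on $G$ is positive semidefinite, by diagonal dominance. Output $x\mapsto\Gamma^{1/2}e_{[f(x)]}$, where $[\cdot]$ rounds to $G$. This encoder has zero loss on every $\xi/3$-safe tuple.

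Suppose its risk exceeds $\epsilon/2$. With probability at least $1/2$, an independent sample of size $n$ then has at least $\epsilon n/4$ tuples that are not $\xi/3$-safe. Take a $\xi/3$-cover on the $2n(k+2)$ inputs of both samples. For the cover element nearest to $f$, the number of tuples that are not $2\xi/3$-safe is at most $\epsilon n/16$ in the first sample and at least $\epsilon n/4$ in the second.

Under random swaps between the samples, this has probability at most $e^{-c\epsilon n}$ for each fixed cover element and head. A union bound and (1) make the total failure probability at most $\epsilon/2$. ∎

### B.2 The Geometry of Zero Loss

From now on, points are features under $f^*$. Let $\mu_c$ be the feature law of class $c$, $X_c$ its compact support, and $\mu=\sum_c\rho(c)\mu_c$. For $x\in X_c$, let $\delta(x)$ be its distance to the other supports.

**Lemma 3.** *For $x,y\in X_c$, we have $\delta(x)\ge\sqrt2$ and $\|x-y\|^2\le\delta(x)^2+\delta(y)^2$. On the sphere, also $\|x-y\|\le\delta(x)$.*

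*Proof.* By continuity, $\langle x,y-z\rangle\ge1$ for all $x,y\in X_c$ and all $z$ in another support. In particular $\langle z,z-x\rangle\ge1$. Hence
$$\langle x,x-y\rangle\le\langle x,x-z\rangle-1=\|x-z\|^2-\langle z,z-x\rangle-1\le\|x-z\|^2-2.$$
Taking $y=x$ gives the first claim. Minimizing over $z$ and adding the inequality with $x,y$ exchanged gives the second. On the sphere, $\langle x,y\rangle\ge\langle x,z\rangle$ means $\|x-y\|\le\|x-z\|$. ∎

**The heads.** A head is specified by a list $Z$ of $m$ points of $G$ and at most $m+1$ *regions*. Each region is a union of at most $b$ closed balls, with centers in $G$ and radii in $\xi\mathbb Z\cap[0,2R]$. Write $r_Z(u)=\operatorname{dist}(u,Z)$.

Declare $u\sim v$ if they share a region, or if neither lies in any region and
$$\|u-v\|\le\begin{cases}2\max\{r_Z(u),r_Z(v)\}&\text{(ball)},\\ \min\{r_Z(u),r_Z(v)\}+4\xi&\text{(sphere)}.\end{cases}$$
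This family has $\log|\mathcal H|=O(mbd\log(R/\xi))$.

To find a good head, draw $m$ independent *landmarks* from $\mu$ and round them to obtain $Z$. Let $r(x)$ be the distance to the unrounded landmarks, so that $|r_Z(u)-r(x)|\le2\xi$ whenever $\|u-x\|\le\xi$.

*Mark* the classes of the landmarks and a most likely class. Each marked class will receive a region that is *pure*, meaning at distance more than $\xi$ from every other support. A point of that class is *covered* if its closed $\xi$-ball lies in the region.

Call a pair $(x,z)$ *confusable* if
$$\sqrt2\le\|x-z\|\le\begin{cases}3\max\{r(x),r(z)\}&\text{(ball)},\\ \min\{r(x),r(z)\}+8\xi&\text{(sphere)}.\end{cases}$$

**Lemma 4.** *For $\xi\le1/20$ and pure regions, the probability that a tuple is not $\xi$-safe is at most*
$$2\mu(\text{uncovered points of marked classes})+2k\,\mu^{\otimes2}(\text{confusable pairs}).$$

*Proof.* If the anchor's class is marked and both anchor and positive are covered, purity makes the tuple safe.

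Suppose the class is unmarked, with anchor $x$ and positive $y$. Their perturbations lie in no region, and $r(x)\ge\delta(x)$, $r(y)\ge\delta(y)$. On the sphere, Lemma 3 shows that the perturbations are at distance at most $\min\{r(x),r(y)\}+2\xi$, so they are related. In the ball, put $t=\max\{r(x),r(y)\}\ge\sqrt2$. Their distance is at most $\sqrt2t+2\xi\le2(t-2\xi)$, so they are again related.

If perturbations of $x$ and a negative $z$ are related, then $(x,z)$ is confusable. In the ball case this uses $6\xi\le\|x-z\|/3$. An unmarked class has probability at most $1/2$, so its negative distribution is at most $2\mu$. A union bound over the negatives finishes the proof. ∎

### B.3 Proof of Theorem 1

Take $\xi=1/20$. Below, $t$ ranges over the powers of two in $[1,2R]$.

**1. Regions.** For a marked class, let $o$ minimize $\delta$ on $X_c$. Lemma 3 gives $\|x-o\|\le\sqrt2\,\delta(x)$. The set $\{x\in X_c:t\le\delta(x)<2t\}$ thus lies in a ball of radius $3t$, and contains a $t/4$-net of at most $25^d$ points.

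Place a ball of radius $t/2$ at the rounding of each net point. The union over $t$ is pure, since $t/2-\xi>\xi$. It covers every point of $X_c$, since $t/4+2\xi\le t/2$. So $b=25^d\log_2(4R)$ suffices.

**2. Confusable pairs.** Fix $z$. Partition each annulus $\{t\le\|x-z\|<2t\}$ into at most $33^d$ cells of diameter at most $t/4$. If $\|x-z\|\le3r(x)$, the cell of $x$ has no landmark. A cell of mass $w$ therefore contributes expected mass at most $w(1-w)^m\le1/m$. By symmetry in $x$ and $z$,
$$\mathbb E\,\mu^{\otimes2}(\text{confusable pairs})\le2\cdot33^d\log_2(4R)/m.$$

Take $m=\lceil128k\,33^d\log_2(4R)/\epsilon\rceil$. For some choice of landmarks, the bound of Lemma 4 is at most $\epsilon/32$. Lemma 2 completes the proof. ∎

### B.4 Proof of Theorem 3

Take $\xi=\epsilon/(40000d)$ and $b=1$.

**1. Regions.** Fix a marked class. Let $o$ be its mean and $D=\min_{X_c}\delta$. Since $\delta$ is 1-Lipschitz on $X_c$, Lemma 3 gives $D\le\delta\le2D$ there. Hence
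$$h(a,y)=\delta(a)^2-\|a-y\|^2$$
lies in $[0,4D^2]$ for $a,y\in X_c$. It is at most $0$ when $y$ belongs to another support.

Averaging over $a\sim\mu_c$ gives $\mathbb E_ah(a,y)=T^2-\|y-o\|^2$ for some $T\in[0,2D]$. All other supports are therefore at distance at least $T$ from $o$.

Center the region at $[o]$. Its radius is the largest multiple of $\xi$ not exceeding $T-3\xi$, and it is empty if $T<3\xi$. This region is pure and covers every $y$ with $\|y-o\|\le T-6\xi$.

Let $E$ be the uncovered part of $X_c$, and suppose $\mu_c(E)>0$. On $E$ we have $\mathbb E_ah(a,y)\le24D\xi$. Since $h\ge0$,
$$\mu_c(E)\,\mathbb E_{E\times E}h\le24D\xi.$$
Let $v$ be the conditional variance on $E$. If $v\le D^2/4$, then $\mathbb E_{E\times E}h\ge D^2-2v\ge D^2/2$. Otherwise (3) gives
$$4D^2\,\mathbb E_{E\times E}h\ge\mathbb E_{E\times E}h^2\ge D^4/(4d).$$
In both cases $\mathbb E_{E\times E}h\ge D^2/(16d)$. Hence $\mu_c(E)\le384d\xi/D\le\epsilon/128$.

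**2. Confusable pairs.** Set $p=\epsilon/(384k)$ and $m=\lceil p^{-2}d^{C_\zeta\log^{1+\zeta}(1/p)}\rceil$, with the constant of Theorem 5. A fresh point $z$ is exchangeable with the landmarks. Some choice of landmarks therefore satisfies
$$\mu^{\otimes2}\{\|x-z\|<r(x)\}\le1/m.\tag{10}$$
Apart from mass $2/m$, confusable pairs then obey
$$\max\{r(x),r(z)\}\le\|x-z\|\le\min\{r(x),r(z)\}+8\xi.$$

For such a pair, round $\min\{r(x),r(z)\}$ down to a multiple $t$ of $8\xi$. Then $t\ge1$, and both points lie in $V_t=\{t\le r<t+16\xi\}$. Moreover,
$$\|x-z\|^2\le(1+16\xi)^2t^2\le(1+\gamma)t^2.$$

If $\mu(V_t)\ge p$, then (10) bounds the conditional probability of distance below $t$ by $1/(mp^2)$. Theorem 5 shows that these pairs have mass at most $p\,\mu(V_t)^2$. If $\mu(V_t)<p$, their mass is at most $\mu(V_t)^2$. Either way it is at most $p\,\mu(V_t)$.

Each point lies in at most two sets $V_t$, so confusable pairs have mass at most $2p+2/m\le3p$. Lemma 4 bounds the unsafe probability by $\epsilon/64+6kp=\epsilon/32$. Lemma 2 completes the proof, after enlarging $C_\zeta$. ∎

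## C Lower Bounds

### C.1 Some Supporting Results

Each hard task is a partition of $N$ fixed inputs into classes. Class probabilities are proportional to class sizes, and each $\mathcal D_c$ is uniform.

**Lemma 5.** *Let $N\le S^4$, and let $b_1,\dots,b_N\in\mathbb R^d$ have norm at most $S/2$. There are distinct inputs $x_i$ with the following property. Whenever $\sum_i\|w_i\|^2\le S^2/4$ and every $b_i+w_i$ has nonnegative entries, the plain class contains a network with $f(x_i)=b_i+w_i$.*

*Proof.* Take $x_i=(2b_i/S,e_i)/\sqrt2$ and $A=\sqrt2\,[\,(S/2)I_d\mid w_1\cdots w_N]$. Then $\|x_i\|\le1$, $Ax_i=b_i+w_i$ and $\|A\|_\sigma\le S$. Use $A^{(1)}=(s_1/S)A$ and $A^{(l)}=s_lI_d$ for $l\ge2$. The activations fix nonnegative vectors. The $d$ row norms of layer $l$ sum to at most $ds_l$. ∎

**Lemma 6.** *Divide $N=mM$ inputs into $m\le k$ blocks of even size $M\ge4$, where $m=k$ or $M=4$. In each block $\ell$, let an independent uniformly random half $H_\ell$ be a class. Let the other half be a single class (type I) or consist of singleton classes (type II). For either type, every learner with $n\le N/16$ has average risk at least $1/48$.*

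*Proof.* Fix $y\in H_\ell$ and $z\notin H_\ell$ in block $\ell$, and compare the task with the one obtained by exchanging $y$ and $z$. Tuples anchored outside block $\ell$ have the same law in both. For anchors in the block, couple the tuples by the transposition of $y$ and $z$. They agree unless they contain $y$ or $z$. The total variation distance per tuple is thus at most
$$\frac1m\min\Big\{1,\frac4M+\frac{4k}N\Big\}\le\frac8N.$$
For the whole sample it is at most $1/2$.

Consider the event that a test anchor $x$ lies in some $H_\ell$, its positive $y$ differs from $x$, and some negative lies in block $\ell$. Its probability is at least $\frac12\cdot\frac12\cdot(1-e^{-1/2})\ge\frac1{12}$. Let $z$ be the first such negative. Given the event, the task and $(x,y,z)$ are uniform over their admissible values.

Exchanging $y$ and $z$ in both the task and the triple preserves this law. No encoder ranks each of $y,z$ strictly above the other for anchor $x$. The probabilities of a strictly correct ranking in the two configurations therefore sum to at most $3/2$. So the loss equals $1$ with conditional probability at least $1/4$. ∎

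Given budgets $N_0,M_0\ge4$, the lemma can be applied with $M\le M_0$ and
$$\tfrac12\min\{N_0,kM_0\}\le N\le N_0.\tag{11}$$
If $k\ge N_0/4$, take $M=4$ and $m=\lfloor N_0/4\rfloor$. Otherwise take $m=k$ and the largest even $M\le\min\{M_0,N_0/k\}$.

### C.2 Proof of Theorem 2

Let $d'=\lfloor d/2\rfloor$. The hypotheses imply $R>26$ and $d'\ge6$.

Choose a maximal set of nonnegative unit vectors $v_\ell\in\mathbb R^{d'}$ at distances at least $13/R$. The nonnegative part of the sphere has measure $2^{-d'}$, and a cap of this radius has measure at most $(13/R)^{d'-1}$. There are therefore at least $\frac12(R/26)^{d'-1}\ge S^4/2$ vectors. With $\lambda_0=R/4$, distinct ones satisfy
$$\lambda_0^2\big(1-\langle v_\ell,v_{\ell'}\rangle\big)\ge5.\tag{12}$$

**1. Type I.** Give the two classes in block $\ell$ the features $(\sqrt{R^2-1}\,v_\ell,e_1)$ and $(\sqrt{R^2-1}\,v_\ell,e_2)$. Inner products are $R^2$ within a class and, by (12), at most $R^2-1$ across classes.

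The task-dependent part of each feature has norm $1$. Lemma 5 realizes all these tasks on the sphere when $N\le N_0=S^2/4$. Lemma 6 and (11), with $M_0=N_0$, give $n_{\rm sph}\ge cS^2$.

**2. Type II.** Choose $M_0\ge\max\{4,2^{cd}\}$ nonnegative unit vectors $u_i\in\mathbb R^{d'}$ with pairwise inner products at most $1/4$. Basis vectors suffice for bounded $d$. For large $d$, use a constant-weight Gilbert–Varshamov code of weight $\lfloor d'/8\rfloor$.

Let $\lambda_1=\lambda_0+2/\lambda_0$. Give the $i$th point of block $\ell$ the feature $(\lambda_1v_\ell,2u_i)$ if it lies in $H_\ell$, and $(\lambda_0v_\ell,2u_i)$ otherwise. All norms are at most $R$. Using $\lambda_0\lambda_1=\lambda_0^2+2$ and (12), the inner products satisfy:

| Anchor | Positive | Negative in the same block | Negative in another block |
|---|---|---|---|
| In $H_\ell$ | $\ge\lambda_1^2\ge\lambda_0^2+4$ | $\le\lambda_0^2+3$ | $\le\lambda_1^2-1$ |
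| Singleton | $=\lambda_0^2+4$ | $\le\lambda_0^2+3$ | $\le\lambda_0^2+1$ |

The loss is therefore zero. The task-dependent part of each feature has norm at most $8/R$, so Lemma 5 applies with $N_0=R^2S^2/256$. Lemma 6 and (11) give $n_{\rm ball}\ge c\min\{R^2S^2,k2^{cd}\}$. Together with $n_{\rm ball}\ge n_{\rm sph}$, this proves the theorem. ∎

### C.3 Proof of Theorem 4

Let $q_0=\min\{\sqrt d,(R^2S^2/4)^{1/(j+1)}\}$. If $q_0<8j^2$, the claim holds for small $c_j$. Otherwise choose a prime $q\in[q_0/2,q_0]$ and put $N=q^{j+1}$. We show that $n\le N/8$ tuples do not suffice.

**1. The graph.** For each polynomial $a$ of degree at most $j$ over $\mathbb F_q$, let
$$u_a=q^{-1/2}\sum_{t\in\mathbb F_q}e_{(t,a(t))}\in\mathbb R^{q^2}.$$
These $N$ nonnegative unit vectors have pairwise inner products at most $\tau=j/q\le1/4$. Join $a$ and $b$ when equality holds, that is, when $a-b$ has exactly $j$ distinct roots. Since $q\ge4j^2$, the graph is regular of degree
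$$\Delta=(q-1)\binom qj\ge\frac N{2\,j!}.$$

**2. The tasks.** Choose uniformly a sequence of $M=\lfloor N/8\rfloor$ vertex-disjoint directed edges $(a_i,b_i)$. Each edge is a class, and all other vertices are singleton classes.

Let $\lambda=R^{-2}\le1/4$. A singleton $a$ receives the feature $Ru_a$. A vertex $a$ matched to $b$ receives
$$R\,\frac{u_a+\lambda u_b}{\|u_a+\lambda u_b\|}.$$
Across classes, inner products are at most $R^2\tau(1+\lambda)^2\le R^2\tau+9/16$. Within a class, they are at least
$$R^2\tau+\frac{2(1-\tau^2)}{1+2\lambda\tau+\lambda^2}\ge R^2\tau+\frac{30}{19}.$$
The gap exceeds $1$, so the loss is zero. Each matched feature is within $2/R$ of $Ru_a$. The squared displacements sum to at most $N/R^2\le S^2/4$, and Lemma 5 realizes all these tasks on the sphere.

**3. The risk.** For the learner's output $\hat f$, let $T(a)$ consist of the $\lceil\Delta/8\rceil\le\Delta/4$ vertices $z\ne a$ with the largest scores $\hat f(a)^\top\hat f(z)$. Break ties in a fixed order.

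Condition on all edges except the $i$th. That edge is uniform among at least $N\Delta-4M\Delta\ge N\Delta/2$ directed edges. Suppose the learner were trained on the task with this edge deleted. Its output would be independent of the edge, so $b_i\in T(a_i)$ would have probability at most $1/2$.

Deleting the edge changes only tuples anchored at $a_i$ or $b_i$. It therefore changes the sample law by at most $2n/N\le1/4$ in total variation. For the true task, $b_i\notin T(a_i)$ with probability at least $1/4$.

In that case the loss is $1$ whenever the test pair is $(a_i,b_i)$ and some negative lies in $T(a_i)$. The pair has probability $1/(2N)$. Such a negative appears with probability at least
$$1-\Big(1-\frac\Delta{8N}\Big)^k\ge\frac1{32}\min\{1,k/j!\}.$$
Summing over the $M\ge N/16$ edges, the average risk is at least $2^{-12}\min\{1,k/j!\}>\epsilon$. Thus
$$n_{\rm sph}(\epsilon)>N/8\ge c_j\min\{R^2S^2,d^{(j+1)/2}\}.\qquad∎$$
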